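# Rare-event chance constraints with Bernoulli traffic: one importance sampling distribution for all decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider chance constraints requiring that the number of active connections in a chosen subset exceed a capacity with probability at most $\alpha\le 1/e$. There are $C\ge2$ connections, modeled by independent Bernoulli variables with arbitrary rates in $(0,1)$. Barrera, Homem-de-Mello, Moreno, Pagnoncelli and Canessa found the product importance sampling distribution that minimizes the largest weight at a fixed decision. We treat all decisions with a single distribution, an explicit finite mixture of exponential tilts. When the likelihood ratio is computed on the chosen subset only, every weight is at most $80\,\Gamma\max\{p,\alpha\}$. Here $p$ is the violation probability of the decision, and $\Gamma=O(\min\{C,\log(1/\alpha)\log C\})$ is given by a one-dimensional integral. For estimators of this form we prove that the minimax relative second moment, over all subsets and capacities with $p\ge\alpha$, equals $\min\{\Gamma,1/\alpha\}$ up to universal constants, for every vector of rates. On the feasible set, the variance is $O(\alpha\log(1/\alpha)\log C)$ times that of standard Monte Carlo. In contrast, no product distribution halves the variance uniformly on that set when $\alpha\le1/4$, the rates are bounded away from $0$ and $1$, and $C$ exceeds a constant multiple of $\log^3(1/\alpha)$.

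## 1 Introduction

A chance constraint allows a decision to fail with a prescribed probability $\alpha$. Sample Average Approximation (SAA) replaces that probability by a frequency in a sample drawn before the optimization starts. The usual guarantees need a sample of size at least of order $1/\alpha$ [4, 11], which is prohibitive when failures must be rare.

Several remedies are known under structural assumptions. Nemirovski and Shapiro [12] obtain sample sizes polynomial in $\log(1/\alpha)$ for conservative approximations of constraints that are affine in the uncertainty. Blanchet, Zhang and Zwart [3] treat power-law tails, and Tong, Subramanyam and Rao [18] give a sampling-free approximation for Gaussian mixtures. The recent decision scaling method of Choi, Deo, Lagoa and Subramanyam [6] gives a polynomial saving as $\alpha\to0$, under a tail assumption that excludes discrete distributions.

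Our starting point is the work of Barrera et al. [1], who combine SAA with importance sampling (IS) in a routing and dimensioning problem with Bernoulli traffic. They introduce an enhanced estimator, whose likelihood ratio involves only the connections routed through the arc in question. Their main theorem [1, Theorem 9] concerns a fixed decision: among product distributions that raise the rates, the largest weight is minimized by a common exponential tilt. That tilt depends on the decision. For all decisions at once, they show that some tilt multiplies the variance by a factor $\varepsilon<1$ on an outer approximation of the feasible set [1, Proposition 11]. The factor is evaluated numerically, and the best possible factor is not determined.

In this paper we solve the uniform problem up to universal constants, for the relative second moment. Put $\ell=\log(1/\alpha)\ge1$, and let $v(\lambda)$ be the variance of the total number of active connections under the common tilt $\lambda$. The answer is expressed through

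$$
\Gamma:=1+\int_0^{\ell}\min\Big\{v(\lambda),\frac{\ell}{\lambda}\Big\}\,d\lambda . \tag{1}
$$

Theorem 4 gives a mixture of at most $4\Gamma$ tilts under which the enhanced estimator is bounded by $80\Gamma\max\{p(x),\alpha\}$ at every decision $x$, where $p(x)$ is the violation probability. Theorem 5 shows that, under any distribution on $\{0,1\}^C$, the worst relative second moment of this estimator over all subsets and capacities with $p(x)\ge\alpha$ is at least a constant times $\min\{\Gamma,1/\alpha\}$. Both results hold for every vector of rates. Thus a *random* common tilt is optimal, up to a constant, for all decisions together and among all distributions.

We also settle the criterion of [1] on the feasible set, when $\alpha$ is small and $v(0)\ge\ell^2$. The best factor $\varepsilon$ is then of order $\min\{1,\alpha\ell\log v(0)\}$. Both the mixing and the enhanced likelihood ratio are needed. If the rates are bounded away from $0$ and $1$ and $C$ exceeds a constant times $\ell^3$, removing either one forces $\varepsilon>1/2$.

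Mixtures of tilts are a classical device in rare-event simulation [5, 14], as is the inclusion of the original distribution among the components [9]. The closest construction is due to Glasserman and Juneja [8], who mix tilts to treat, asymptotically, an interval of thresholds for one i.i.d. sum. Song and Fellouris [17] build small mixtures for a single event made of combinatorially many regions. Beh and Morio [2] characterize the minimax distribution for several events under the ordinary likelihood ratio. Proposition 11 shows that, in the regime just described, even the best distribution for that ratio fails to halve the variance. Our contribution is a non-asymptotic bound covering all $2^C$ subset sums, with a matching lower bound for every instance.

Section 2 describes the model and the estimators. Section 3 constructs the mixture, and Section 4 proves the lower bounds. Section 5 derives a sample size for SAA, and Section 6 concludes.

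## 2 The model and the IS estimators

### 2.1 Problem description

Let $\xi_1,\dots,\xi_C$ be independent Bernoulli variables with rates $\rho_c\in(0,1)$, and let $\mu$ be their joint law. We fix $\alpha\in(0,1/e]$ and put $\ell=\log(1/\alpha)$. In the problem of [1], one chooses routes and integer capacities so that each arc satisfies

$$
\mathbb P\Big\{\sum_{c=1}^C y_c\xi_c>w\Big\}\le\alpha .
$$

Here $w$ is the capacity of the arc, and $y_c\in\{0,1\}$ indicates whether connection $c$ uses it.

We write a decision on the arc as $x=(J,k)$, where $J=\{c:y_c=1\}$ and $k=w+1$. Set

$$
S_J:=\sum_{c\in J}\xi_c,\qquad A_x:=\{S_J\ge k\},\qquad p(x):=\mu(A_x).
$$

The event is empty when $k>|J|$, so we work with

$$
X:=\{(J,k):J\subseteq\{1,\dots,C\},\ 1\le k\le|J|\}.
$$

Our upper bounds hold on all of $X$, and hence for every arc of every network. The lower bounds use the freedom to choose $J$. On a bidirectional ring, for example, every subset of the connections that can use a given arc arises from some routing.

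### 2.2 Enhanced IS estimators

An *IS distribution* is any probability $\nu$ on $\{0,1\}^C$ that gives positive mass to every point. Let $\mu_J$ and $\nu_J$ be the marginals on the coordinates in $J$. For an i.i.d. sample $\hat\xi^1,\dots,\hat\xi^N$ from $\nu$, define

$$
Z_x(\xi):=\mathbb 1_{A_x}(\xi)\,\frac{\mu_J(\xi_J)}{\nu_J(\xi_J)},\qquad
\hat p(x):=\frac1N\sum_{i=1}^N Z_x(\hat\xi^i). \tag{2}
$$

This is the estimator $\hat p^{\mathrm{IS}_0}$ of [1], without the assumption that $\nu$ is a product measure. The variable $Z_x$ is the conditional expectation, given $\xi_J$, of the *ordinary* estimator $\mathbb 1_{A_x}\,\mu/\nu$. Lower bounds on its second moment therefore apply to the ordinary estimator too.

**Lemma 1.** *The estimator (2) is unbiased. If a nonempty event $F\subseteq A_x$ depends only on the coordinates in $J$, then $\mathbb E_\nu[Z_x^2]\ge\mu(F)^2/\nu(F)$.*

*Proof.* Summing over $\xi_J$ gives $\mathbb E_\nu[Z_x\mathbb 1_F]=\mu(F)$. Take $F=A_x$ for the first claim, and apply the Cauchy–Schwarz inequality for the second. □

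### 2.3 Uniform variance reduction

**Definition 2.** For an IS distribution $\nu$, let

$$
\varepsilon(\nu):=\max_{x\in X:\ p(x)\le\alpha}\frac{\mathrm{Var}_\nu(Z_x)}{p(x)(1-p(x))},
\qquad
R(\nu):=\max_{x\in X:\ p(x)\ge\alpha}\frac{\mathbb E_\nu[Z_x^2]}{p(x)^2}.
$$

Empty maxima are read as $0$ and $1$, respectively.

The first quantity is the uniform variance reduction factor of [1, Definition 3], taken over the feasible set. The second measures how well one sample estimates all violation probabilities down to the level $\alpha$. We always have $R(\nu)\ge1$. Standard Monte Carlo gives $\varepsilon(\mu)\le1$ and $R(\mu)\le1/\alpha$.

## 3 Choosing the importance sampling distribution

### 3.1 Tilting for a fixed decision

Let $\mu^\lambda$ be the product measure with rates $\rho_ce^\lambda/(1-\rho_c+\rho_ce^\lambda)$, and let $\mathbb E^\lambda$ be its expectation. Define

$$
\Lambda_J(\lambda):=\sum_{c\in J}\log(1-\rho_c+\rho_ce^\lambda),\qquad m_J:=\Lambda_J',\qquad v_J:=\Lambda_J'',
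$$

$$
I_J(\lambda):=\lambda m_J(\lambda)-\Lambda_J(\lambda)=\int_0^\lambda t\,v_J(t)\,dt .
$$

On the coordinates in $J$, the density of $\mu^\lambda$ with respect to $\mu$ is $e^{\lambda S_J-\Lambda_J(\lambda)}$. Under $\mu^\lambda$, the sum $S_J$ has mean $m_J(\lambda)$ and variance $v_J(\lambda)$. We write $v:=v_{\{1,\dots,C\}}$ and $V:=v(0)=\sum_c\rho_c(1-\rho_c)$.

A coordinate with tilted rate $q$ contributes $q(1-q)$ to $v_J$ and $q(1-q)(1-2q)$ to $v_J'$. Hence

$$
|v_J'|\le v_J,\qquad\text{and so}\qquad v_J(t)\le e^{|t-\lambda|}v_J(\lambda). \tag{3}
$$

For $\lambda>0$ it follows that

$$
I_J(\lambda)\ \ge\ v_J(\lambda)(\lambda-1+e^{-\lambda})\ \ge\ e^{-1}\lambda\min\{\lambda,1\}\,v_J(\lambda). \tag{4}
$$

We use the following facts about a sum $S$ of independent Bernoulli variables. Its mass function is log-concave; see [13]. If $\mathbb ES$ is an integer, then it is a mode [7] and a median [10] of $S$. By monotonicity in the rates, for integers $k$,

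$$
\mathbb P\{S\ge k\}\ge\tfrac12\ \text{ if }k\le\mathbb ES,\qquad
\mathbb P\{S\le k\}\ge\tfrac12\ \text{ if }k\ge\mathbb ES. \tag{5}
$$

When the tilt of [1, Theorem 9] is finite, it solves $m_J(\lambda^*)=k$, and its largest weight is $e^{-I_J(\lambda^*)}$. We first compare this weight with $p(x)$. The estimate is of the classical saddle-point type, and we include a proof to obtain explicit constants.

**Proposition 3.** *Let $x=(J,k)\in X$, and suppose that $m_J(\lambda^*)=k$ with $\lambda^*>0$. Put $\sigma^2=v_J(\lambda^*)$ and $s=\sigma\min\{\lambda^*,1\}$. Then*

$$
p(x)\ \ge\ \frac{e^{-I_J(\lambda^*)}}{3+\sqrt{12}\,s}.
$$

*Proof.* Let $q_0=\mu^{\lambda^*}(S_J=k)$, $q_+=\mu^{\lambda^*}(S_J\ge k)$ and $h=q_0/q_+$. A log-concave mass function has a nondecreasing hazard rate. Thus, given $S_J\ge k$, the excess $S_J-k$ is stochastically dominated by the geometric law with masses $h(1-h)^j$, $j\ge0$. Therefore

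$$
p(x)e^{I_J(\lambda^*)}=\mathbb E^{\lambda^*}\big[e^{-\lambda^*(S_J-k)};S_J\ge k\big]
\ge\frac{q_0}{1-(1-h)e^{-\lambda^*}}
\ge\Big(\frac1{q_+}+\frac{\min\{\lambda^*,1\}}{q_0}\Big)^{-1}.
$$

By (5), $q_+\ge1/2$. To bound $q_0$, add to $S_J$ an independent uniform variable on $[0,1]$. The sum has variance $\sigma^2+1/12$, and its density is at most $q_0$ because $k$ is a mode. A density bounded by $q_0$ has variance at least $1/(12q_0^2)$. Hence $1/q_0\le1+\sqrt{12}\,\sigma$, and the claim follows. □

### 3.2 One mixture for all decisions

Let $g(\lambda):=\min\{v(\lambda),\ell/\lambda\}$ be the integrand in (1), and put $M:=\lceil4(\Gamma-1)\rceil$. Choose grid points $0=\lambda_0<\lambda_1<\dots<\lambda_M=\ell$ so that $g$ has the same integral over every cell $[\lambda_{i-1},\lambda_i]$. This common integral is at most $1/4$, and $M+1\le4\Gamma$. Define

$$
\nu^*:=\frac1{M+1}\sum_{i=0}^M\mu^{\lambda_i}.
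$$

To sample from $\nu^*$, one picks a grid point uniformly and then draws $C$ independent Bernoulli variables. The estimator (2) becomes

$$
Z_x=\frac{(M+1)\,\mathbb 1_{\{S_J\ge k\}}}{\sum_{i=0}^M\exp\big(\lambda_iS_J-\Lambda_J(\lambda_i)\big)}. \tag{6}
$$

Since $\int_0^\infty v\le C$ and $v\le C$, we have

$$
\Gamma\le1+\min\{C,\ \ell\log(eC)\}. \tag{7}
$$

**Theorem 4.** *Let $\rho\in(0,1)^C$ and $\alpha\in(0,1/e]$. Under $\nu^*$,*

$$
Z_x(\xi)\le80\,\Gamma\max\{p(x),\alpha\}\qquad\text{for all }x\in X\text{ and }\xi\in\{0,1\}^C. \tag{8}
$$

*In particular $R(\nu^*)\le80\Gamma$. If $80\alpha\Gamma\le1$, then $\varepsilon(\nu^*)\le80\alpha\Gamma$.*

*Proof.* Fix $x=(J,k)$, write $p=p(x)$, and put

$$
f(\lambda):=\lambda k-\Lambda_J(\lambda),\qquad \Sigma:=\sum_{i=0}^Me^{f(\lambda_i)}.
$$

By (6), $Z_x\le4\Gamma/\Sigma$. For (8) it therefore suffices to prove

$$
\Sigma\ \ge\ \frac1{20\max\{p,\alpha\}}. \tag{9}
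$$

We shall use the identity

$$
\mu^\lambda(S_J=j)=e^{f(\lambda)+\lambda(j-k)}\mu(S_J=j). \tag{10}
$$

If $k\le m_J(0)$, then $p\ge1/2$ by (5), and $\Sigma\ge e^{f(0)}=1$. If $k\ge m_J(\ell)$, then (5) and (10) give

$$
\tfrac12\le\mu^\ell(S_J\le k)\le e^{f(\ell)}(p+\alpha).
$$

In both cases (9) holds.

We may now suppose that $m_J(\lambda^*)=k$ for some $\lambda^*\in(0,\ell)$. Take $\sigma$ and $s$ as in Proposition 3, and put $I=I_J(\lambda^*)=f(\lambda^*)$. Let $[\lambda_-,\lambda_+]$ be a cell containing $\lambda^*$. The function $\tilde v:=\min\{v_J,1\}$ satisfies $\tilde v\le g$ on $(0,\ell]$, and $|\tilde v'|\le\tilde v$ almost everywhere. So both its integral and its oscillation over the cell are at most $1/4$.

Suppose first that $\sigma^2\le1/2$. Then $v_J=\tilde v\le3/4$ on the cell, and $|m_J(\lambda_-)-k|\le1/4$. Consequently

$$
\mu^{\lambda_-}(S_J\ne k)\le\mathbb E^{\lambda_-}(S_J-k)^2\le\tfrac{13}{16}.
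$$

By (10), $e^{f(\lambda_-)}p\ge3/16$, which gives (9).

Suppose from now on that $\sigma^2>1/2$. Then $\tilde v\ge1/4$ on the cell, so the cell has length at most $1$. Let $\theta\in[\lambda_-,\lambda^*]$ satisfy $I_J(\theta)\le\ell$. For $t\in[\lambda_-,\theta]$, inequality (4) gives

$$
(t-\lambda_-)v_J(t)\le\min\{t,1\}v_J(t)\le e\,g(t).
$$

Since $k\ge m_J(\theta)$ and $e/4<\log2$, we obtain

$$
f(\lambda_-)\ge\lambda_-m_J(\theta)-\Lambda_J(\lambda_-)
=I_J(\theta)-\int_{\lambda_-}^\theta(t-\lambda_-)v_J(t)\,dt\ \ge\ I_J(\theta)-\log2. \tag{11}
$$

Three cases remain.

*Case $I>\ell$.* Either $f(\lambda_-)\ge I_J(\lambda_-)\ge\ell$, or (11) applies at a point with $I_J(\theta)=\ell$. In both situations $\Sigma\ge1/(2\alpha)$.

*Case $I\le\ell$ and $s<2$.* Use (11) with $\theta=\lambda^*$, and then Proposition 3. This gives $\Sigma\ge e^I/2\ge1/(20p)$.

*Case $I\le\ell$ and $s\ge2$.* Here $1/\sigma\le\frac12\min\{\lambda^*,1\}$, so the interval $W=[\lambda^*-1/\sigma,\lambda^*]$ lies in $(0,\ell)$. For $t\in W$, (3) and (4) give

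$$
v(t)\ge\sigma^2/e,\qquad \ell/t\ge I/\lambda^*\ge\min\{\lambda^*,1\}\sigma^2/e.
$$

Thus $\int_Wg\ge s/e\ge s/4$, and $W$ contains at least $\lfloor s\rfloor\ge s/2$ grid points. For $t\in W$, (3) and $\sigma\ge2$ give

$$
I-f(t)=\int_t^{\lambda^*}(z-t)v_J(z)\,dz\le\sigma^2\big(e^{1/\sigma}-1-1/\sigma\big)\le4\big(e^{1/2}-\tfrac32\big)<\log2 .
$$

Hence $\Sigma\ge se^I/4$. Proposition 3 gives $e^I\ge1/(5sp)$, and (9) follows.

This proves (8). Finally, $0\le Z_x\le B$ implies $\mathbb E_{\nu^*}[Z_x^2]\le Bp$. If also $B\le1$, then $\mathrm{Var}_{\nu^*}(Z_x)\le Bp-p^2\le Bp(1-p)$, as in [1, Proposition 5]. The last two assertions follow. □

## 4 Optimality of the mixture

### 4.1 Arbitrary IS distributions

In this subsection $\kappa$ and $K$ denote positive universal constants whose values may change between occurrences. The symbol $\asymp$ means equality up to such constants.

**Theorem 5.** *Let $\rho\in(0,1)^C$ and $\alpha\in(0,1/e]$. Every IS distribution $\nu$ satisfies the following.*

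*(a) $R(\nu)\ge\kappa\min\{\Gamma,1/\alpha\}$.*

*(b) If $\ell\ge K$ and $V\ge K\ell$, then $\varepsilon(\nu)\ge\kappa\min\{1,\alpha\ell\log(V/\ell)\}$.*

The proof finds many decisions that require $\nu$ to put mass on disjoint sets.

**Definition 6.** Decisions $x_i=(J_i,k_i)$, $i=1,\dots,n$, are *separated* if there are pairwise disjoint events $F_i\subseteq A_{x_i}$ such that $F_i$ depends only on the coordinates in $J_i$ and $\mu(F_i)\ge p(x_i)/4$.

For such a family and any $\nu$, some $i$ has $\nu(F_i)\le1/n$. By Lemma 1, this index satisfies

$$
\mathbb E_\nu[Z_{x_i}^2]\ge\frac n{16}\,p(x_i)^2. \tag{12}
$$

We need three lemmas, whose proofs follow that of the theorem. The first two supply separated decisions for small and for large tilts. The third shows that these account for all of $\Gamma$. Let $r_c:=\rho_c/(1-\rho_c)$ be the odds of connection $c$. For $\ell\ge7$, put

$$
u(\lambda):=e^\lambda\sum_{c:\ r_c\le e^{-\lambda}}r_c,\qquad
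U:=\ell\log\Big(1+\frac V\ell\Big),\qquad
Y:=\int_4^{\ell-3}\min\Big\{u(\lambda),\frac\ell\lambda\Big\}\,d\lambda .
$$

**Lemma 7.** *There are universal constants $\kappa_1\in(0,1)$ and $K_1\ge3$ with the following property. Let $b\ge K_1$, $V\ge K_1b$ and $\tau=\tau(b):=e^{-b}/\sqrt b$. Then there are at least $\kappa_1\min\{1/\tau,\ b\log(V/b)\}$ separated decisions, each with $\kappa_1\tau\le p(x)\le\tau$.*

**Lemma 8.** *If $\ell\ge7$, there are $n\ge0$ separated decisions, each with $p(x)\ge\alpha$, such that $Y\le e(1+49n)$.*

**Lemma 9.** *If $\ell\ge7$, then $\Gamma\le K(1+U+Y)$.*

*Proof of Theorem 5.* (a) Since $R(\nu)\ge1$, we may assume that $\ell$ exceeds a large universal constant. Lemma 8 and (12) give $R(\nu)\ge\kappa Y$. By Lemma 9, it remains to show that $R(\nu)\ge\kappa\min\{U,1/\alpha\}$.

Let $b_0$ solve $\kappa_1\tau(b_0)=\alpha$. For large $\ell$ we have $K_1\le\ell/2\le b_0\le\ell$. Put $b=\min\{b_0,V/K_1\}$. If $b<K_1$, then $U\le V<K_1^2$ and there is nothing to prove. Otherwise Lemma 7 applies, and its decisions have $p(x)\ge\alpha$.

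If $b=b_0$, then $1/\tau=\kappa_1/\alpha$ and $b\log(V/b)\ge U/4$. If $b=V/K_1$, then both $1/\tau$ and $b\log(V/b)$ are at least $b\ge U/K_1$. In either case (12) gives the required bound.

(b) Choose $b$ with $\tau(b)=\alpha$, so that $\ell/2\le b\le\ell$. Lemma 7 yields

$$
n\ge\tfrac12\kappa_1\min\{1/\alpha,\ \ell\log(V/\ell)\}
$$

separated decisions with $\kappa_1\alpha\le p(x)\le\alpha$. For $K$ large we have $n\ge32$. Then (12) gives $\varepsilon(\nu)\ge(n/16-1)\kappa_1\alpha\ge n\kappa_1\alpha/32$. □

The next proof uses a nested sequence of sums. It is modeled on repeated significance tests, where repeated looks at a growing sample inflate the error probability by a factor of the same form [16].

*Proof of Lemma 7.* **Step 1: preliminary estimates.** Let $S$ be a sum of independent Bernoulli variables with variance $\sigma^2$. By the Berry–Esseen inequality, whose constant is less than $1$ [15], the probability of any interval is within $2/\sigma$ of its normal approximation. Let $0<\theta\le1/10$. Splitting $[a,\infty)$ into intervals of length $1/\theta$ gives, for every real $a$,

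$$
\mathbb E\big[e^{-\theta(S-a)};S\ge a\big]\le\frac{(2\pi)^{-1/2}+2\theta}{(1-e^{-1})\theta\sigma}\le\frac1{\theta\sigma}. \tag{13}
$$

If $a=\mathbb ES$ and $\theta\sigma\ge1$, the first interval alone gives

$$
\mathbb E\big[e^{-\theta(S-a)};S\ge a\big]\ge\frac{(2\pi e)^{-1/2}-2\theta}{e\,\theta\sigma}\ge\frac1{70\,\theta\sigma}. \tag{14}
$$

Call a product measure *mild* if it is obtained from $\mu$ by tilting each coordinate by its own amount in $[0,1/10]$. Apply (3) to each coordinate in $I_J(\theta)=\int_0^\theta tv_J(t)\,dt$. For every mild $Q$, every $J$ and $0<\theta\le1/10$, we get

$$
1.8\,I_J(\theta)\le\theta^2\,\mathrm{Var}_Q(S_J)\le2.3\,I_J(\theta). \tag{15}
$$

**Step 2: the decisions.** Set

$$
n:=\Big\lfloor\min\Big\{\frac{10^{-6}}\tau,\ \frac b{400}\log\frac Vb\Big\}\Big\rfloor,\qquad
\theta_i:=\tfrac1{10}e^{-100i/b}\quad(1\le i\le n).
$$

For $K_1$ large, $n\ge1$ and $\theta_i^2V\ge(b/100)\sqrt{V/b}\ge2.3\,b$. By (15), there is then a shortest initial segment $J_i$ of $\{1,\dots,C\}$ with $I_i:=I_{J_i}(\theta_i)\ge b$. These sets increase with $i$. One coordinate contributes at most $\theta_i^2/8$ to $I_i$, so $I_i\le b+1$.

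Write $S_i=S_{J_i}$, $a_i=m_{J_i}(\theta_i)$, $x_i=(J_i,\lceil a_i\rceil)$ and $A_i=A_{x_i}=\{S_i\ge a_i\}$. By (15),

$$
b\le\theta_i^2\,\mathrm{Var}_Q(S_i)\le4b\qquad\text{for every mild }Q. \tag{16}
$$

The density of $\mu^{\theta_i}$ on the coordinates in $J_i$ is $D_i:=\exp(I_i+\theta_i(S_i-a_i))$. A change of measure, together with (13), (14) and (16), yields

$$
\tau/400\le\mu(A_i)\le\tau. \tag{17}
$$

**Step 3: intersections.** Fix $i<j$ and put $\Delta=J_j\setminus J_i$. By (3), $tv_J(t)$ is nondecreasing on $[0,1]$, and hence so is $I_J(t)/t$. Therefore $I_{J_i}(\theta_j)\le(b+1)\theta_j/\theta_i$, and

$$
I_\Delta(\theta_j)\ge b\Big(1-\frac{\theta_j}{\theta_i}\Big)-1\ge\tfrac12\min\{100(j-i),b\}-1. \tag{18}
$$

Let $H=\mathbb E_\mu\sqrt{D_iD_j}$. The measure $Q$ with density $\sqrt{D_iD_j}/H$ is mild. Changing measure to $Q$ and using (13) and (16), we find

$$
\mu(A_i\cap A_j)\le He^{-b}\,\mathbb E_Q\big[e^{-\theta_j(S_j-a_j)/2};A_j\big]\le2H\tau .
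$$

The number $H$ is a product over coordinates, and each factor is at most $1$ by the Cauchy–Schwarz inequality. Keeping only the factors in $\Delta$ and using (15),

$$
\log H\le\Lambda_\Delta(\theta_j/2)-\tfrac12\Lambda_\Delta(\theta_j)\le-\frac{\theta_j^2}8\min_{[0,\theta_j]}v_\Delta\le-\tfrac15I_\Delta(\theta_j).
$$

With (18), this gives

$$
\mu(A_i\cap A_j)\le3\tau\big(e^{-10(j-i)}+e^{-b/10}\big). \tag{19}
$$

For distant pairs, those with $\theta_j\le\theta_i/b$, we need a better bound. Here (18) gives $I_\Delta(\theta_j)\ge b-2$, so $\theta_j^2v_\Delta(\theta_j)\ge b$ by (15). Change measure to $\mu^{\theta_j}$, condition on the coordinates in $J_i$, and apply (13) to $S_\Delta$. The result is

$$
\mu(A_i\cap A_j)\le\tau\,\mu^{\theta_j}(A_i).
$$

By convexity, $\Lambda_{J_i}(\theta_j)\ge\theta_jm_{J_i}(0)$. By (16), $\theta_j(a_i-m_{J_i}(0))\le4b\theta_j/\theta_i\le4$. So the density of $\mu^{\theta_j}$ on $J_i$ is at most $e^{4+\theta_j(S_i-a_i)}$. Using (13) once more,

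$$
\mu^{\theta_j}(A_i)\le e^{4-b}\,\mathbb E^{\theta_i}\big[e^{-(\theta_i-\theta_j)(S_i-a_i)};A_i\big]\le2e^4\tau .
$$

Thus distant pairs satisfy $\mu(A_i\cap A_j)\le110\tau^2$.

**Step 4: disjoint events.** For each $j$, at most $b\log b$ indices $i<j$ are not distant from $j$. We use (19) for those indices. For $K_1$ large,

$$
\sum_{i<j}\mu(A_i\cap A_j)\le\tau\Big(\frac3{e^{10}-1}+3b(\log b)e^{-b/10}+110\,n\tau\Big)\le\frac\tau{800}.
$$

The events $F_j:=A_j\setminus\bigcup_{i<j}A_i$ are disjoint. Since the sets $J_i$ are nested, $F_j$ depends only on the coordinates in $J_j$. By (17), $\mu(F_j)\ge\mu(A_j)/2$. □

*Proof of Lemma 8.* For integers $4\le j\le\ell-3$, put $t_j=\min\{u(j),\ell/j\}$ and $n_j=\lceil t_j/6\rceil$. Since $u(\lambda)\le e\,u(j)$ on $[j,j+1]$, we have $Y\le e\sum_jt_j$.

Call $j$ *heavy* if $t_j\ge1/e$. If $j$ is not heavy, then $t_j=u(j)<1/e$. In that case no $r_c$ lies in $(e^{-j-1},e^{-j}]$, so $u(j+1)=e\,u(j)$. A run of consecutive indices that are not heavy therefore contributes less than $1$ to $\sum_jt_j$. The number of maximal runs exceeds the number of heavy indices by at most one. Hence

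$$
Y\le e\Big(1+7\sum_{j\text{ heavy}}n_j\Big). \tag{20}
$$

Order the connections by increasing odds. For heavy $j$, let $J_j$ be the shortest initial segment with $T_j:=\sum_{c\in J_j}r_c\ge e^{-j}t_j$. Since $t_j\le u(j)$, this segment exists and all its odds are at most $e^{-j}$. Thus

$$
t_j\le e^jT_j\le t_j+1\le4t_j. \tag{21}
$$

The sequence $e^{-j}t_j$ is nonincreasing, so $J_{j'}\subseteq J_j$ when $j'>j$.

Fix a heavy $j$ and an integer $k$ with $n_j\le k<2n_j$. Then $t_j/6\le k\le t_j/3+1\le4t_j$. Write $\pi_i=\mu(S_{J_j}=i)$. Counting the ways to activate one more connection gives

$$
i\,\pi_i=\pi_0\sum_{B\subseteq J_j,\ |B|=i-1}\Big(\prod_{c\in B}r_c\Big)\sum_{c\in J_j\setminus B}r_c . \tag{22}
$$

Consequently $(T_j-(i-1)e^{-j})\pi_{i-1}\le i\pi_i\le T_j\pi_{i-1}$. From (21) and $j\ge4$ we have

$$
(k-1)e^{-j}\le T_j/2,\qquad ke^{-j}/4\le T_j\le24ke^{-j}\le k/2.
$$

It follows that

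$$
\pi_i\ge\tfrac18e^{-j}\pi_{i-1}\quad(1\le i\le k),\qquad \pi_i\le\tfrac12\pi_{i-1}\quad(i>k). \tag{23}
$$

Since $\pi_0\ge e^{-T_j}\ge e^{-k/2}$, the first bound gives $\pi_k\ge e^{-k(j+3)}$. If $k=1$, this is at least $\alpha$ because $j\le\ell-3$. If $k\ge2$, then $t_j>6$ and $k\le t_j/2\le\ell/(2j)$, with the same conclusion. Hence $x=(J_j,k)$ belongs to $X$, and the second bound in (23) gives

$$
\alpha\le\pi_k\le p(x)\le2\pi_k .
$$

For $c\in J_j$, (23) also gives

$$
\mu(\xi_c=1\mid S_{J_j}=k)\le r_c\pi_{k-1}/\pi_k\le8e^jr_c.
$$

So for heavy $j'>j$, Markov's inequality and (21) yield

$$
\mu\big(S_{J_{j'}}\ge n_{j'}\,\big|\,S_{J_j}=k\big)\le\frac{8e^jT_{j'}}{n_{j'}}\le192\,e^{j-j'}. \tag{24}
$$

Split the heavy indices by their residue modulo $7$, and let $\mathcal H$ be the class with the largest sum $n:=\sum_{j\in\mathcal H}n_j$. For $j\in\mathcal H$ and $n_j\le k<2n_j$, put

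$$
F_{j,k}:=\{S_{J_j}=k\}\cap\bigcap_{j'\in\mathcal H,\ j'>j}\{S_{J_{j'}}<n_{j'}\}.
$$

These $n$ events are disjoint, and $F_{j,k}$ depends only on the coordinates in $J_j$. Since $192/(e^7-1)<1/2$, (24) gives $\mu(F_{j,k})\ge\pi_k/2\ge p(x)/4$. The decisions are therefore separated, and (20) completes the proof. □

*Proof of Lemma 9.* For positive $a,h$ we have $ah/(a+h)\le\min\{a,h\}\le2ah/(a+h)$. By (3), $v\le e^4V$ on $[0,4]$, so

$$
\int_0^4g\le2\ell\log(1+4e^4V/\ell)\le8e^4U,\qquad \int_{\ell-3}^\ell g\le6 .
$$

For the middle range, put $\bar v(\lambda)=\sum_c\min\{r_ce^\lambda,(r_ce^\lambda)^{-1}\}$ and $h(\lambda)=\ell/\lambda$. Connection $c$ contributes $z/(1+z)^2$ to $v$, where $z=r_ce^\lambda$. Hence $v\le\bar v\le4v$. Also $u\le\bar v$, and $\bar v+\bar v'=2u$ except at finitely many points.

Let $\Phi=h\log(1+\bar v/h)\ge0$. Since $h'<0$ and $\log(1+z)\ge z/(1+z)$, we have $\Phi'\le h\bar v'/(h+\bar v)$ almost everywhere. Therefore

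$$
\frac g2\le\frac{h\bar v}{h+\bar v}=\frac{h(2u-\bar v')}{h+\bar v}\le2\min\{u,h\}-\Phi'.
$$

Integration gives $\int_4^{\ell-3}g\le4Y+2\Phi(4)$. Finally, $\bar v(4)\le4e^4V$ implies $\Phi(4)\le4e^4U$. □

Combining the two theorems identifies the optimal orders.

**Corollary 10.** *Let $\alpha\in(0,1/e]$, and take infima over all IS distributions.*

*(a) For every $\rho\in(0,1)^C$, $\ \inf_\nu R(\nu)\asymp\min\{\Gamma,1/\alpha\}$.*

*(b) For $C\ge2$, $\ \sup_\rho\inf_\nu R(\nu)\asymp\min\{C,\ \ell\log C,\ 1/\alpha\}$.*

*(c) If $\ell\ge K$ and $V\ge\ell^2$, then $\ \inf_\nu\varepsilon(\nu)\asymp\min\{1,\ \alpha\ell\log V\}$.*

*Proof.* (a) Use the better of $\nu^*$ and $\mu$ for the upper bound, and Theorem 5(a) for the lower bound.

(b) By (a) and (7), it suffices to find rates with $\Gamma\ge\kappa\min\{C,\ell\log C\}$. If $C\ge\ell^2$, take every rate equal to $1/2$. Then $v\ge C/(4e)$ on $[0,1]$, so

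$$
\Gamma\ge\ell\log\big(1+C/(4e\ell)\big)\ge\kappa\,\ell\log C.
$$

If $C<\ell^2$, assign odds $e^{-j}$ to $\lfloor\ell/j\rfloor$ connections for $j=1,\dots,\lfloor\ell\rfloor$ in turn, stopping if the connections run out. Any remaining rates are arbitrary. If $d_j$ connections are assigned at step $j$, then $g\ge d_j/(4e)$ on $[j-1,j]$. Moreover,

$$
\sum_jd_j\ge\min\{C,\tfrac12\ell\log\ell\}\ge\min\{C,\tfrac14\ell\log C\}.
$$

(c) Use $g\le\min\{eV,\ell/\lambda\}$ on $[0,1]$ and $g\le\ell/\lambda$ on $[1,\ell]$. This gives $\Gamma\le1+\ell(2+\log V)$, so Theorem 4 and $\varepsilon(\mu)\le1$ give the upper bound. Theorem 5(b) gives the lower bound, since $\log(V/\ell)\ge\frac12\log V$. □

### 4.2 Product distributions and ordinary likelihood ratios

We now show that neither ingredient of Theorem 4 can be removed.

**Proposition 11.** *For each $\eta\in(0,1/2]$ there is a constant $K_\eta$ such that the following holds whenever $\alpha\le1/4$ and all rates lie in $[\eta,1-\eta]$.*

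*(a) If $C\ge K_\eta\ell^3$, every product IS distribution has $\varepsilon(\nu)>1/2$.*

*(b) If $C\ge K_\eta\ell^2$, then for every IS distribution there is an $x\in X$ with $p(x)\le\alpha$ at which the ordinary estimator has variance greater than $p(x)(1-p(x))/2$.*

*Proof.* Put $n=\lceil\ell/\eta\rceil$. Every decision $(J,n)$ with $|J|=n$ has $p\le(1-\eta)^n\le\alpha$. An unbiased estimator of $p\le1/4$ with variance at most $p(1-p)/2$ has second moment at most $5p/8$.

(a) Suppose that $\nu$ has rates $\hat\rho_c$ and $\varepsilon(\nu)\le1/2$. The decisions just described give $\prod_{c\in J}\rho_c/\hat\rho_c\le5/8$ whenever $|J|=n$. Hence fewer than $n$ connections have $\hat\rho_c<(8/5)^{1/n}\rho_c$. Now let $J$ be the set of all other connections, and put $C'=|J|>C-n$. For $c\in J$ we have $\hat\rho_c\ge\rho_c+\eta/(3n)$.

Let $k$ be the least integer with $p:=\mu(S_J\ge k)\le\alpha$. For $K_\eta$ large, Hoeffding's inequality gives

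$$
k-1\le m_J(0)+\sqrt{C'\ell/2}\le(1-\eta/2)C'.
$$

All odds are at least $\eta$, so identity (22), applied to $J$, gives $\mu(S_J=k)\ge\frac12\eta^2\mu(S_J=k-1)$. Since $k$ is minimal, $p\ge\eta^2\alpha/3$.

Put $t=\sqrt{(C'/2)\log(4/p)}$. For $K_\eta$ large, the mean of $S_J$ under $\nu$ exceeds $m_J(0)$ by at least $C'\eta/(3n)\ge2t$. By Hoeffding's inequality, the event $F=\{k\le S_J<m_J(0)+t\}$ has $\mu(F)\ge3p/4$ and $\nu(F)\le p/4$. Lemma 1 then gives a second moment of at least $9p/4$ at $(J,k)$, a contradiction.

(b) Let $\psi$ be the average of $\mathbb 1_{A_x}/p(x)$ over the decisions $x=(J,n)$ with $|J|=n$. Then $\mathbb E_\mu\psi=1$. Let $J,J'$ be independent uniform subsets of size $n$. Since $\mathbb P\{B\subseteq J'\}\le(n/C)^{|B|}$ for each fixed $B$,

$$
\mathbb E_\mu\psi^2\le\mathbb E\,\eta^{-|J\cap J'|}\le\mathbb E\sum_{B\subseteq J\cap J'}\eta^{-|B|}\le\Big(1+\frac n{\eta C}\Big)^n<\frac85
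$$

for $K_\eta$ large. Divide the second moment of the ordinary estimator by $p(x)$, and average over these decisions. By the Cauchy–Schwarz and Hölder inequalities, the average is

$$
\sum_\xi\frac{\mu(\xi)^2\psi(\xi)}{\nu(\xi)}\ge\big(\mathbb E_\mu\sqrt\psi\big)^2\ge\frac{(\mathbb E_\mu\psi)^3}{\mathbb E_\mu\psi^2}>\frac58 .
$$

So at least one of these decisions has the stated property. □

For example, fix $\eta$, take $C=\lceil K_\eta\ell^3\rceil$, and let $\alpha\to0$. Every product distribution, including the common tilts used in [1], has $\varepsilon>1/2$. Theorem 4 gives $\varepsilon(\nu^*)=O(\alpha\ell\log\ell)$.

## 5 Sample size for the routing and dimensioning problem

The bound (8) holds pointwise and includes infeasible decisions. It therefore gives a finite-sample guarantee without any outer approximation of the feasible set. One sample serves all arcs.

**Corollary 12.** *Let $\delta\in(0,1/2)$ and $\beta\in(0,1)$. Draw*

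$$
N\ge\frac{200\,\Gamma}{\delta^2}\log\frac{C\,2^{C+1}}\beta
$$

*independent scenarios from $\nu^*$. With probability at least $1-\beta$,*

$$
|\hat p(x)-p(x)|\le\delta\max\{p(x),\alpha\}\qquad\text{for all }x\in X. \tag{25}
$$

*Replace each arc constraint by $\hat p(x)\le(1-\delta)\alpha$. On the event (25), every optimal solution of the sampled problem is feasible at level $\alpha$, and its cost is at most the optimal cost at level $(1-2\delta)\alpha$.*

*Proof.* Put $P=\max\{p(x),\alpha\}$. By Theorem 4, $0\le Z_x\le80\Gamma P$ and $\mathrm{Var}_{\nu^*}(Z_x)\le80\Gamma P^2$. By Bernstein's inequality, (25) fails at a given $x$ with probability at most

$$
2\exp\Big(-\frac{N\delta^2}{80\Gamma(2+2\delta/3)}\Big)\le2\exp\Big(-\frac{N\delta^2}{200\Gamma}\Big).
$$

A union bound over $|X|\le C2^C$ decisions proves the first claim. Under (25), $p(x)>\alpha$ implies $\hat p(x)>(1-\delta)\alpha$, while $p(x)\le(1-2\delta)\alpha$ implies $\hat p(x)\le(1-\delta)\alpha$. This proves the second claim. □

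By (7), a sample of size $O\big(\delta^{-2}\min\{C,\ell\log(eC)\}\,(C+\log(1/\beta))\big)$ suffices, whatever the rates.

## 6 Conclusions

For capacity constraints with independent Bernoulli traffic, the integral $\Gamma$ determines the cost of serving all decisions with one IS distribution. Up to universal constants, the best relative second moment of the enhanced estimator down to level $\alpha$ is $\min\{\Gamma,1/\alpha\}$. It is attained by the mixture $\nu^*$ or by standard Monte Carlo.

The lower bounds concern the estimators (2) and their ordinary counterparts. They are not computational lower bounds, since a single $p(x)$ can be computed exactly by convolution. The constants have not been optimized, and we claim no numerical gain on the small ring networks tested in [1]. The weight (6) is a nonlinear function of the $M+2$ quantities $S_J,\Lambda_J(\lambda_0),\dots,\Lambda_J(\lambda_M)$, each linear in the routing variables. We leave open how to turn this structure into an efficient mixed-integer formulation.
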